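# The Optimal Speed of Growth Transformations in Smoothing-based Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing-based optimization updates a Gaussian from its first two weighted moments. The update never decreases the smoothed objective, whatever the non-negative objective may be. We determine how fast any update with this guarantee can be when it receives the exact moments up to order $k\ge2$.

Near a smooth, nondegenerate, unique global maximum, the best optimality gap that can be maintained over $t$ steps has order $t^{-p}$. On the line, $p=\lfloor k/2\rfloor$. In every higher dimension, $p$ is the largest *odd* integer not exceeding $k/2$. The lower bound holds for each such objective, and explicit updates attain it from all sufficiently good starting points. For $k=3,6,7,10,11,\dots$ we also find the optimal constant, which does not depend on the objective.

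## 1. Introduction

Leordeanu and Hebert [11] maximize a non-negative function $f$ on $\mathbb R^n$ by climbing its scale space function

$$F(\mu,\sigma)=\int f(\mu+\sigma z)\,d\gamma(z),$$

where $\gamma$ is the standard Gaussian measure. Their Theorem 1 shows that two updates, computed from the first and second weighted moments, are growth transformations [2, 9]. They cannot decrease $F$, and they need no step size, smoothness assumption or trial evaluation. The theorem gives no rate, and on a Gaussian peak the optimality gap can decay as slowly as $1/t$.

We ask how much faster an update with the same guarantee can be, and give matching upper and lower bounds for every dimension and every number of moments. At a smooth nondegenerate peak, no fixed number of moments permits geometric convergence. In dimension $n\ge2$, even five moments cannot improve the order $1/t$, while six give $1/t^3$ and ten give $1/t^5$. On the line, four moments already give $1/t^2$, through an update that repeatedly jumps across the maximum. As in the theorem of [11], all integrals are exact.

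## 2. Motivation

The results come from two observations. A guarantee for all objectives amounts to a polynomial inequality, and the slack in that inequality must be paid out of the remaining gap.

### 2.1. Certifying a step

An *objective* is a bounded measurable $f\ge0$ that is not zero almost everywhere. Its *data of order $k$* at $\theta=(\mu,\sigma)$, $\sigma>0$, are the integrals

$$\int z^j f(\mu+\sigma z)\,d\gamma(z),\qquad |j|\le k,$$

where $j$ is a multi-index. Equivalently, they are $F$ and its spatial derivatives up to order $k$. A *growth transformation of order $k$* maps $\theta$ and these data to a point $\theta'$, so that $F(\theta')\ge F(\theta)$ for every objective.

Our lower bound covers more than such maps. Call a step $\theta\to\theta'$ *$k$-certified* for $f$ if it does not decrease the scale space function of any objective that has the same data as $f$ at $\theta$. Every step of a growth transformation is certified. A sequence of certified steps may also be chosen at random, or with complete knowledge of $f$.

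We write a step as

$$\mu'=\mu+\sigma\delta,\qquad \sigma'^2=\frac{\sigma^2}{1+a},\qquad b=(1+a)\delta .$$

Let $E$ denote expectation under the weighted law $d\nu=f(\mu+\sigma z)\,d\gamma/F(\theta)$. Then

$$\frac{F(\theta')}{F(\theta)}=EL,\qquad L(z)=(1+a)^{n/2}e^{-(1+a)|\delta|^2/2}\,e^{\,b\cdot z-a|z|^2/2}. \tag{1}$$

Put $s=|z|^2/2$, $m=Ez$ and $v=n/2-Es$. Jensen's inequality gives

$$\log EL\ \ge\ \frac n2\big(\log(1+a)-a\big)+av+(1+a)\Big(\delta\cdot m-\frac{|\delta|^2}2\Big). \tag{2}$$

The updates of [11] are $\delta=m$ and $(1+a)^{-1}=1-2v/n$. Whether applied separately or together, they make the right side non-negative. This is the familiar EM argument for reward-weighted updates [6].

Existing analyses concern particular updates. Wang, Sharifi and Fazlyab [16] obtain local geometric convergence of EM at nondegenerate fixed points, for example with fixed covariance. That result does not cover the limit $\sigma\to0$. Carrillo et al. [5] prove algebraic rates for a related full-covariance iteration, with covariance of order $1/t$ on Gaussian peaks. Andrieu et al. [1] keep the mean update and prescribe $\sigma_t^2=t^{-\beta}$, $0<\beta<1$. We know of no earlier lower bound for the whole class of growth transformations.

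### 2.2. Paying for a smaller scale

Suppose a polynomial $P$ of degree at most $k$ satisfies $P\le L$ everywhere and $EP\ge1$. Then the step is $k$-certified. By the classical duality for moment problems [8, 10], every certified shrinking step has such a polynomial, and therefore

$$\frac{F(\theta')}{F(\theta)}-1\ \ge\ E(L-P). \tag{3}$$

Thus a step that reduces $\sigma$ is forced to gain a definite amount. Near the maximum little remains to be gained, so $\sigma$ must fall slowly.

The right side of (3) is an error of one-sided polynomial approximation, a subject closely tied to Gauss quadrature [3]. Our main technical task is to find its smallest order over all joint moves of the mean and the scale. The dependence on the dimension and on $k$ modulo 4 arises there.

## 3. Algorithm

We first state the speed limit, and then the updates that reach it.

An objective has a *regular peak* at $x^*$ if it is $C^2$ near $x^*$, its Hessian there is negative definite, and $\sup_{|x-x^*|\ge\epsilon}f<f(x^*)$ for every $\epsilon>0$. It may be discontinuous elsewhere. The *gap* is

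$$G(\theta)=\log\frac{f(x^*)}{F(\theta)},\qquad G_t=G(\theta_t).$$

For $k\ge2$, let $p=\lfloor k/2\rfloor$ if $n=1$. If $n\ge2$, let $p$ be the largest odd integer not exceeding $k/2$.

Table 1. The optimal exponent $p$.

| $k$ | 2, 3 | 4, 5 | 6, 7 | 8, 9 | 10, 11 |
|---|---|---|---|---|---|
| $n=1$ | 1 | 2 | 3 | 4 | 5 |
| $n\ge2$ | 1 | 1 | 3 | 3 | 5 |

For odd $p=2r-1$ define

$$c_p=\frac{r!}{(2r)!}\prod_{i=0}^{r-1}\Big(\frac n2+i\Big),\qquad A_p=c_p\,p^p .$$

**Theorem 1:** Let $k\ge2$ and let $f$ have a regular peak. For every sequence of $k$-certified steps with $G_t\to0$:

a). $\limsup_t t^pG_t\ge c(n,k)$, where $c(n,k)>0$ depends only on $n$ and $k$. If $k\equiv2,3\pmod4$, one may take $c(n,k)=A_p$.

b). There is a $c>0$, depending on $f$ and the sequence, such that both $\sigma_t^2$ and $G_t$ are at least $c\,t^{-(2p+1)}$ for every $t\ge1$.

**Theorem 2:** For every $n\ge1$ and $k\ge2$ there is a growth transformation of order $k$ with the following properties on every $f$ with a regular peak.

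a). If $G_0$ is below a positive threshold depending on $f$ and $k$, then $G_t=O(t^{-p})$. If also $p$ is odd and $k\ge3$, then $\limsup_t t^pG_t\le A_p$.

b). Suppose that $p$ is odd, $k\ge3$, and $f$ is also Lipschitz and strongly log-concave. Then conclusion a holds from every starting point.

The proofs are in the Appendix. Together the theorems show that $G_t=O(t^{-p})$ is achievable and $G_t=o(t^{-p})$ is not. For $k\ge3$ with $k\equiv2,3\pmod4$, the smallest possible value of $\limsup t^pG_t$ is exactly $A_p$. Theorem 1b rules out geometric convergence even along a subsequence.

**Odd exponents.** This case includes every $n\ge2$. Write $p=2r-1$. For $k\ge3$ set $N=r+1$ and $\eta=1/(p(p+3))$. For $k=2$ set $N=1$ and $\eta=0$. One iteration is as follows.

1. Compute $m$ and $v$.
2. If $|m|\le|v|^{1+\eta}$, take a *scale step*. Form the $r$-point Gauss rule, with nodes $s_i$ and weights $q_i$, for the law of $s$ under $\nu$. Put
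$$\Psi(a)=(1+a)^{n/2}\sum_i q_ie^{-as_i}.$$
Move $a$ from $0$ in the direction of $\operatorname{sign}v$ for as long as $\Psi(a)\ge1$ and $|a|\le1/2$. Use the endpoint, with $\delta=0$. If $v=0$, stay put.
3. Otherwise take a *mean step*. Let $u=m/|m|$ and form the $N$-point Gauss rule $(y_i,q_i)$ for the law of $u\cdot z$. Use $a=0$ and $\delta=\tau u$, where $\tau\ge0$ maximizes
$$\Phi(\tau)=e^{-\tau^2/2}\sum_iq_ie^{\tau y_i}.$$

A $J$-point Gauss rule needs moments up to order $2J-1$. The two steps therefore use data of orders $4r-2\le k$ and $2N-1\le k$. Only $n+O(k)$ integrals are needed per iteration.

**Even exponents.** Here $n=1$. Let $\xi>0$ be a global minimizer of the $2p$-th derivative of $e^{-y^2/2}$. It exists because this derivative is even, is positive at $0$, has integral zero and vanishes at infinity. Fix $\lambda>2$ such that

$$\chi=\frac2\lambda+\frac1{\xi^2}-1>0.$$

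Fix also a small $c_0>0$, depending only on $p$ and specified in Appendix E.

1. If $v\le0$ or $|m|>2v$, use $\delta=m$ and $a=0$.
2. Otherwise put $w=-m/(2v)$. If $w=0$, use $\delta=a=v$.
3. Otherwise put $\omega=c_0v^{1/(2p)}$ and propose the *hop*
$$b=\begin{cases}-\lambda w,&|w|\le\omega,\\ -\tfrac12\omega\operatorname{sign}w,&|w|>\omega,\end{cases}\qquad a=\frac{b^2}{\xi^2}.$$
Let $T$ be the Taylor polynomial of $L$ at $0$ of degree $2p$. Take the hop if $ET\ge1$, and otherwise stay put.

Bounding integrals by Gauss rules is classical [7, 10]. Higher-order surrogates appear in [12, 14], where they rely on smoothness of the objective or on a symbolic expression for it. The guarantee here uses only non-negativity. For $r=1$, the scale step near the peak is asymptotically twice that of [11], an instance of the known over-relaxation of bound optimizers [13].

## 4. Examples

### 4.1. A Gaussian peak

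Let $f(x)=e^{-|x|^2/2}$ and $\mu_0=0$. The update of [11] gives $\sigma_t^{-2}=\sigma_0^{-2}+t$, so

$$G_t=\frac n2\log(1+\sigma_t^2)\sim\frac n{2t}.$$

Since $A_1=n/4$, three moments can improve this by exactly a factor of two. For $n\ge2$, five moments can improve it only by a constant factor.

The synthetic experiment of [11] raises the objective to a fixed power to speed up the search. A positive power of $f$ still has a regular peak, so this cannot improve the exponent.

### 4.2. Six moments

Let $\bar s,\kappa_2,\kappa_3$ be the mean, variance and third central moment of $s$ under $\nu$. The scale step of order six uses the two nodes

$$s_\pm=\bar s+\frac{\kappa_3}{2\kappa_2}\pm\sqrt{\kappa_2+\frac{\kappa_3^2}{4\kappa_2^2}},$$

weighted to have mean $\bar s$. Near any regular peak, whatever its condition number, the algorithm achieves

$$\limsup_t t^3G_t=\frac{9n(n+2)}{16}.$$

No growth transformation of order at most seven has a smaller value.

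## 5. Conclusions

Near a regular peak, the guarantee of [11] is compatible with every polynomial rate, given enough moments, and Table 1 says exactly how many are needed. The lower bound concerns steps certified from the current moments. It does not cover line searches, which evaluate $F$ at further points, or methods that use prior knowledge of smoothness. The upper bounds do not address Monte Carlo error. We have not determined the optimal constants for $k=2$ and $k\equiv0,1\pmod4$, or the best exponent at a single prescribed time.

## References

[1] C. Andrieu, N. Chopin, E. Fincato, and M. Gerber. Gradient-free optimization via integration. arXiv:2408.00888, 2024.

[2] L. Baum and G. Sell. Growth transformations for functions on manifolds. *Pacific Journal of Mathematics*, 1968.

[3] R. Bojanic and R. DeVore. On polynomials of best one sided approximation. *L'Enseignement Mathématique*, 1966.

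[4] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[5] J. A. Carrillo, F. Hoffmann, A. M. Stuart, and U. Vaes. Consensus based sampling. arXiv:2106.02519, 2021.

[6] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation*, 1997.

[7] G. Golub and G. Meurant. *Matrices, Moments and Quadrature with Applications*. Princeton University Press, 2010.

[8] K. Isii. On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics*, 1962.

[9] D. Kanevsky. Extended Baum transformations for general functions. In *ICASSP*, 2004.

[10] S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.

[11] M. Leordeanu and M. Hebert. Smoothing-based optimization. In *CVPR*, 2008.

[12] I. Necoara and D. Lupu. A systematic approach to general higher-order majorization-minimization algorithms for (non)convex optimization. arXiv:2010.13893, 2020.

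[13] R. Salakhutdinov and S. Roweis. Adaptive overrelaxed bound optimization methods. In *ICML*, 2003.

[14] M. Streeter. Universal majorization-minimization algorithms. arXiv:2308.00190, 2023.

[15] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[16] J. Wang, S. Sharifi, and M. Fazlyab. Generalized model predictive path integral control as expectation–maximization. arXiv:2606.00317, 2026.

## 6. Appendix

### 6.1. Appendix A: Preliminaries

Take $x^*=0$ and $H=-\nabla^2f(0)/f(0)$. The *gain* of a step is $\Delta=G(\theta)-G(\theta')=\log EL$. Positive constants $c,C$ may change from line to line.

**Behavior near the peak.** The gap tends to zero exactly when the Gaussian concentrates at $0$, that is, when $(\mu,\sigma)\to(0,0)$. The density $d\nu/d\gamma$ is at most $e^G$, and in this limit it tends to $1$ locally uniformly. Hence the moments of $\nu$ converge to those of $\gamma$.

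Split $f$ into a compactly supported $C^2$ function and a bounded function that vanishes near $0$. Near the origin, the contribution of the second part to $F$ and to each of its derivatives is $O(e^{-c/\sigma^2})$. Differentiating the first part under the integral shows that $G$, extended evenly in $\sigma$, is $C^2$ near $(0,0)$. At that point its gradient is zero and its Hessian is $\operatorname{diag}(H,\operatorname{tr}H)$.

Differentiating the Gaussian kernel gives $m=-\sigma\nabla_\mu G$ and $2v=\sigma\partial_\sigma G$. Since $\partial_\sigma G(\mu,0)=0$, we obtain, as $G\to0$,

$$G\sim\tfrac12(\mu^TH\mu+\sigma^2\operatorname{tr}H),\qquad v\sim\tfrac12\sigma^2\operatorname{tr}H,\qquad -m/\sigma=H\mu+o(|\mu|+\sigma). \tag{4}$$

In particular,

$$|m|=O(v)\ \Rightarrow\ G\asymp v,\qquad\quad |m|=o(v)\ \Rightarrow\ G\sim v. \tag{5}$$

**Gauss rules** [7, 15]. Let a real random variable $X$ have a density and finite moments, and let $\pi_J$ be its monic orthogonal polynomial of degree $J$. The $J$-point Gauss rule has positive weights $q_i$ at the zeros $x_i$ of $\pi_J$. These zeros lie in the convex hull of the support, and the rule is exact up to degree $2J-1$. For smooth $\psi$ with $\psi(X)$ integrable,

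$$E\psi(X)-\sum_iq_i\psi(x_i)=\frac{E[\pi_J(X)^2\,\psi^{(2J)}(\zeta)]}{(2J)!}, \tag{6}$$

where $\zeta$ lies in the convex hull of $X$ and the nodes.

Under $\gamma$, the variable $s$ has the Gamma law of shape $n/2$. Its monic orthogonal (Laguerre) polynomials satisfy

$$\frac1{(2r)!}\int\pi_r(s)^2\,d\gamma=c_{2r-1}. \tag{7}$$

**Lemma 1.** If a step with $a>0$ is $k$-certified, there is a polynomial $P$ of degree at most $k$ with $P\le L$ on $\mathbb R^n$ and $EP\ge1$.

*Proof.* For bounded measurable $h$, let $M(h)=(\int z^jh\,d\gamma)_{|j|\le k}$. On the convex cone $\{M(h):h\ge0\}$ define

$$V(x)=\inf\Big\{\int Lh\,d\gamma:\ h\ge0\text{ bounded},\ M(h)=x\Big\}.$$

This function is finite, convex and positively homogeneous. Let $h_0=d\nu/d\gamma$ and $x_0=M(h_0)$. Certification says that $V(x_0)\ge1$.

Choose a ball $B$ with $\nu(B)>0$. On polynomials of degree at most $k$, the linear map $Q\mapsto M(h_0Q1_B)$ is injective, since $\int_BQ^2d\nu>0$ for $Q\ne0$. By dimension it is onto. As $h_0(1+Q1_B)\ge0$ for small $Q$, the point $x_0$ is interior to the cone.

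Thus $V$ has a subgradient at $x_0$. By homogeneity, this is a linear functional that lies below $V$ and equals it at $x_0$. Write the functional as $M(h)\mapsto\int Ph\,d\gamma$. Then $\int(L-P)h\,d\gamma\ge0$ for all bounded $h\ge0$, so $P\le L$. Finally, $EP=V(x_0)\ge1$. ∎

### 6.2. Appendix B: The cost of shrinking

**Lemma 2.** Let $a>0$ and $\rho^2=a+|b|^2$. Let $P\le L$ be a polynomial of degree at most $k$.

(i) There are $c,\rho_0>0$, depending only on $n$ and $k$, such that for $\rho<\rho_0$,

$$I:=\int_{|z|\le1}(L-P)\,d\gamma\ \ge\ c\rho^{2p+2}.$$

(ii) Let $k\equiv2,3\pmod4$. Along any sequence with $\rho\to0$ and $d\nu/d\gamma\to1$ locally uniformly,

$$\liminf a^{-p-1}E(L-P)\ge c_p .$$

*Proof.* Put $d=2\lfloor k/2\rfloor$, $\alpha=a/\rho^2$ and $\beta=b/\rho$, so that $\alpha+|\beta|^2=1$. Write

$$L(z)=L(0)\,\ell(\rho z),\qquad P(z)=L(0)\,Q(\rho z),\qquad \ell(y)=e^{\beta\cdot y-\alpha|y|^2/2}.$$

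A subscript $i$ will denote the homogeneous part of degree $i$. Since $a>0$, the polynomial $Q\le\ell$ is bounded above. It cannot have odd degree, so $\deg Q\le d$ and $Q_d\le0$.

Consider any sequence with $\rho\to0$, so that $L(0)\to1$. Passing to a subsequence, assume $(\alpha,\beta)\to(\alpha^*,\beta^*)$, with corresponding function $\ell^*$. Taylor's theorem and equivalence of norms on polynomials give, for each fixed $D\ge d$,

$$\sum_{i\le D}\rho^i\|\ell_i-Q_i\|\le C(I+\rho^{D+1}). \tag{8}$$

*Step 1: $I=o(\rho^{d+2})$ is impossible.* If it held, (8) with $D=d+2$ would give $\ell^*_{d+1}=\ell^*_{d+2}=0$. If $\alpha^*=0$, this contradicts $\ell_i^*=(\beta^*\cdot y)^i/i!$ with $|\beta^*|=1$. If $\alpha^*>0$, expanding $y\cdot\nabla\ell^*$ gives

$$(i+1)\ell^*_{i+1}=(\beta^*\cdot y)\,\ell_i^*-\alpha^*|y|^2\ell^*_{i-1}.$$

Running this recurrence downward yields $\ell_0^*=0$, which is false. This proves (i) whenever $p=d/2$.

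*Step 2: consequences of $I=o(\rho^d)$.* In this case (8) with $D=d$ shows that $Q\to\sum_{i\le d}\ell_i^*$. The inequalities $Q\le\ell$ and $Q_d\le0$ pass to the limit:

$$\ell^*-\sum_{i\le d}\ell_i^*\ge0,\qquad \ell_d^*\le0.$$

Near $y=0$, the first inequality forces $\ell^*_{d+1}\ge0$. This polynomial is odd, so

$$\ell^*_{d+1}=0. \tag{9}$$

Now let $n\ge2$. Modulo $|y|^2$, we have $\ell^*_{d+1}\equiv(\beta^*\cdot y)^{d+1}/(d+1)!$. The polynomial $|y|^2$ is irreducible over $\mathbb R$, so it divides no power of a nonzero linear form. Thus (9) forces $\beta^*=0$ and $\alpha^*=1$. Then

$$\ell_d^*=\frac{(-|y|^2/2)^{d/2}}{(d/2)!},$$

which is non-positive only if $d/2$ is odd. For $n\ge2$ and even $d/2$, the relation $I=o(\rho^d)$ is therefore impossible. In that case $2p+2=d$, which completes (i).

*Step 3: the constant.* In (ii) we have $d=2p$ and $p=2r-1$. Suppose that $a^{-p-1}E(L-P)$ tends to a finite limit $K$ along a subsequence. Then $I=O(a^{p+1})=O(\rho^{d+2})$. Part (i) gives $\alpha^*>0$, and the conclusions of Step 2 apply.

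By (8) with $D=d+2$, along a further subsequence $a^{-p-1}(L-P)$ converges pointwise to a polynomial $W\ge0$ of degree at most $d+2$. Its part of degree $d+2$ is

$$W_{d+2}=(\alpha^*)^{-p-1}\ell^*_{d+2}.$$

Fatou's lemma gives $K\ge\int W\,d\gamma$.

For $n\ge2$, Step 2 gives $W_{d+2}=s^{2r}/(2r)!$.

For $n=1$, put $x=\beta^*/\sqrt{\alpha^*}$. In terms of the probabilists' Hermite polynomials, $\ell_i^*=\mathrm{He}_i(x)(\sqrt{\alpha^*}y)^i/i!$. Let $U=\mathrm{He}_{d+2}$, so that $W_{d+2}=U(x)z^{d+2}/(d+2)!$. We have $U(x)\ge0$ because $W\ge0$, and $U'(x)=(d+2)\mathrm{He}_{d+1}(x)=0$ by (9).

We now use Sonin's argument [15]. By Hermite's differential equation, the function $U(y)^2+U'(y)^2/(d+2)$ has derivative $2yU'(y)^2/(d+2)$, so it is smallest at $0$. Hence $U(x)\ge|U(0)|$, which says that $W_{d+2}\ge s^{2r}/(2r)!$.

In every dimension, then, averaging $W$ over the orthogonal group gives a polynomial $\overline W(s)$ of degree $2r$. It is non-negative on $[0,\infty)$, and its leading coefficient is some $\bar c\ge1/(2r)!$. The Gauss–Laguerre rule is exact for $\overline W-\bar c\,\pi_r^2$. By (7),

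$$\int W\,d\gamma=\bar c\int\pi_r^2\,d\gamma+\sum_iq_i\overline W(s_i)\ge c_p.\qquad∎$$

### 6.3. Appendix C: Proof of Theorem 1

The gains satisfy $0\le\Delta_t\le G_t\to0$. At each shrinking step, meaning one with $a_t>0$, Lemma 1 provides $P_t\le L_t$ with

$$EP_t\ge1,\qquad e^{\Delta_t}-1\ge E(L_t-P_t).$$

We first show that $\rho_t\to0$ along these steps. The last inequality gives $\int_B(L_t-P_t)\,d\gamma\to0$ on every ball $B$. Since $L_t\ge0$ and $\int L_t\,d\gamma=1$, the coefficients of $P_t$ are bounded. Any subsequence thus has a further subsequence with $P_t\to P^*$, and $\int P^*d\gamma\ge1$.

Along it, the Gaussian measures $L_t\gamma$ converge vaguely to the nonzero absolutely continuous measure $P^*\gamma$. These Gaussians have mean $\delta_t$ and variance $(1+a_t)^{-1}$ per coordinate, so $\delta_t$ and $a_t$ must be bounded. At any limit point of these parameters, $L$ equals the polynomial $P^*$. This forces $a=0$ and $b=0$, as required.

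Lemma 2 now gives a constant $\kappa=\kappa(n,k)>0$ such that, at all late shrinking steps,

$$\Delta_t\ge\kappa\rho_t^{2p+2}. \tag{10}$$

With $\epsilon_t=\max(a_t,0)$, it follows that for all large $t$,

$$\Delta_t\ge\kappa\,\epsilon_t^{p+1}. \tag{11}$$

If $k\equiv2,3\pmod4$, Lemma 2(ii) allows any $\kappa<c_p$ in (11).

**Conclusion a.** Suppose $\limsup t^pG_t<A<\infty$. By (4), $\sigma_t^2=O(t^{-p})$. Since $\epsilon_t\ge\log(\sigma_t^2/\sigma_{t+1}^2)$,

$$\sum_{t=1}^T\epsilon_t\ge p\log T-O(1).$$

On the other hand, summation by parts gives

$$\sum_{t=1}^Tt^p\Delta_t\le\sum_{t=1}^T\big(t^p-(t-1)^p\big)G_t\le pA\log T+O(1).$$

By Hölder's inequality and (11),

$$\sum_{t=1}^T\epsilon_t\le\Big(\sum_{t=1}^Tt^p\epsilon_t^{p+1}\Big)^{\frac1{p+1}}\Big(\sum_{t=1}^T\frac1t\Big)^{\frac p{p+1}}\le\Big[\Big(\frac{pA}\kappa\Big)^{\frac1{p+1}}+o(1)\Big]\log T.$$

Comparing the two bounds on $\sum\epsilon_t$ gives $A\ge\kappa p^p$. This proves both assertions.

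**Conclusion b.** A late shrinking step moves $\theta$ by $O(\sigma_t\rho_t)$, and $G$ is Lipschitz near the origin. So (10) gives $\rho_t^{2p+1}\le C\sigma_t$.

Put $X_t=\sigma_t^{-2/(2p+1)}$. Then $a_t\le\rho_t^2\le C/X_t$, and hence $X_{t+1}\le(1+a_t)X_t\le X_t+C$. The other steps do not increase $X_t$. Thus $X_t=O(t)$, which is the bound on $\sigma_t^2$. The bound on $G_t$ follows from (4). ∎

### 6.4. Appendix D: Proof of Theorem 2 for odd exponents

Even derivatives of real exponentials are non-negative. By (6), $EL\ge\Psi(a)\ge1$ in a scale step, and $EL\ge\Phi(\tau)\ge\Phi(0)=1$ in a mean step. This holds for every objective, so the algorithm is a growth transformation.

**Conclusion a.** The gap never increases, so if $G_0$ is small, the estimates of Appendix A apply throughout. In particular, $v>0$ and $v\asymp\sigma^2$. Below, $o(1)$ refers to the limit $G\to0$. In this limit the Gauss nodes converge to their counterparts for $\gamma$, uniformly in $u$.

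*Scale steps.* Integrating $\partial_\sigma G\sim\sigma\operatorname{tr}H$ gives, uniformly for $0\le a\le1/2$,

$$EL=1+(1+o(1))\frac{va}{1+a}.$$

By (6),

$$EL-\Psi(a)=a^{p+1}R(a),\qquad R(a)=\frac{(1+a)^{n/2}}{(2r)!}\,E[\pi_r(s)^2e^{-a\zeta}]. \tag{12}$$

For small $G$, the function $R$ lies between two positive constants on $[0,1/2]$. By (7), it tends to $c_p$ when both $a$ and $G$ tend to zero.

It follows that $\Psi(a)>1$ for small $a>0$, while $\Psi(1/2)<1$. The chosen $a$ is therefore a positive root of $\Psi=1$. Such a root satisfies $a^p=O(v)$, and hence $a^p\sim v/c_p$. Consequently

$$\Delta\sim c_p^{-1/p}v^{1+1/p}. \tag{13}$$

By (5), a scale step has $v\asymp G$, and $v\sim G$ when $k\ge3$.

*Mean steps.* For $0\le\tau\le1$, the bounded Hessian of $G$ gives $EL\ge1+\tau|m|-C\sigma^2\tau^2$. The error in (6) is at most $C\tau^{2N}$. Thus

$$\Phi(\tau)\ge1+\tau|m|-C\sigma^2\tau^2-C\tau^{2N}.$$

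Evaluate this at $\tau=c\min\{|m|/\sigma^2,\ |m|^{1/(2N-1)}\}$ with $c$ small. Since $|m|>v^{1+\eta}$, we obtain

$$\Delta\ge c\min\big\{v^{1+2\eta},\ v^{(1+\eta)(1+1/(2N-1))}\big\}. \tag{14}$$

For $k=2$, both exponents equal $2=1+1/p$. For $k\ge3$ we have $2N-1=p+2$. Both exponents are then strictly below $1+1/p$, because $\eta<1/(2p)$ and $\eta<2/(p(p+3))$.

*The whole run.* Mean steps leave $\sigma$ fixed, so by (14) a scale step eventually occurs. From then on $G=O(\sigma^2)$. Indeed, this holds at every scale step, such a step divides $\sigma^2$ by at most $3/2$, and mean steps only reduce $G$.

So $v\asymp G$ at all later times, and (13) and (14) give $\Delta_t\ge cG_t^{1+1/p}$. By convexity,

$$G_{t+1}^{-1/p}-G_t^{-1/p}\ge\frac1p\,\Delta_t\,G_t^{-1-1/p}. \tag{15}$$

Summing gives $G_t=O(t^{-p})$.

For $k\ge3$, now that $G_t\to0$, both kinds of step satisfy $\Delta_t\ge(1-o(1))c_p^{-1/p}G_t^{1+1/p}$. Summing (15) again gives $\limsup t^pG_t\le c_pp^p=A_p$.

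**Conclusion b.** It suffices to show that $G_t\to0$. Strong log-concavity means that $f(x)e^{c_f|x|^2/2}$ is log-concave for some $c_f>0$. In particular, $f$ is integrable and vanishes at infinity. The inequality $F(\theta_t)\ge F(\theta_0)$ therefore keeps $\theta_t$ bounded. Also $\Delta_t\to0$.

Suppose that the run has a limit point $\theta^*$ with $\sigma^*>0$. Jensen's inequality for the two Gauss rules gives

$$\Phi(\tau)\ge e^{\tau|m|-\tau^2/2},\qquad \Psi(a)\ge e^{av-na^2/2}\quad(|a|\le1/2).$$

A mean step therefore gains at least $|m|^2/2$, and it has $|v|^{1+\eta}<|m|$. A scale step has $|a|\ge\min\{1/2,\,2|v|/n\}$ and $|m|\le|v|^{1+\eta}$. By (12), its gain satisfies $e^\Delta-1\ge a^{2r}R(a)$, and $R$ is bounded away from zero for $|a|\le1/2$ and $\theta$ near $\theta^*$. Since $\Delta_t\to0$, we conclude that $m=v=0$ at $\theta^*$.

At $\theta^*$, however, $\nu$ is strongly log-concave with constant $1+c_f\sigma^{*2}$. The Brascamp–Lieb inequality [4] bounds the variance of each coordinate by the reciprocal of this constant. With $m=0$, this gives $E|z|^2<n$, so $v>0$. This contradiction shows that $\sigma_t\to0$.

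There are thus infinitely many scale steps. Since $f$ is Lipschitz and $F\ge F(\theta_0)$, we have $|v|=O(\sigma)$. Along the scale steps,

$$|\nabla_\mu G|=|m|/\sigma=O(\sigma^\eta)\to0.$$

Convolution preserves log-concavity [4], so $G(\cdot,\sigma)$ is convex. Along the same steps,

$$G_t\le G(0,\sigma_t)+|\mu_t|\,|\nabla_\mu G(\theta_t)|\to0.$$

Monotonicity gives $G_t\to0$ along the whole run. ∎

### 6.5. Appendix E: Proof of Theorem 2 for even exponents

Here $n=1$, and only the first assertion of conclusion a applies.

**The steps are certified.** By (2), step 1 gains at least $m^2/2$. In step 2 we have $m=0$ and $0<v\le1/2$, so (2) gives

$$\Delta\ge v^2-\frac{v^2}4-\frac{(1+v)v^2}2\ge0.$$

For a hop, $L(z)$ is a positive multiple of $\exp\!\big(-(\sqrt a\,z\mp\xi)^2/2\big)$. By the choice of $\xi$, the derivative $L^{(2p)}$ has a global minimum at $0$. Taylor's formula with the Lagrange remainder of order $2p$ gives $T\le L$ everywhere. The test $ET\ge1$ therefore certifies the hop, using data of order $2p\le k$.

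Moreover, $L^{(2p+1)}(0)=0$. For $|b|\le1$, the remainder of order $2p+2$ then gives $L-T\le Ca^{p+1}z^{2p+2}$. If also $G\le1$, then $d\nu/d\gamma\le e$, and so

$$E(L-T)\le Kb^{2p+2}, \tag{16}$$

with $K$ depending only on $p$. We choose $c_0$ so that $K(\lambda c_0)^{2p}\le\chi/2$.

**Hops are accepted near the peak.** Let $G$ be small, so that $v>0$ and $v\sim H\sigma^2/2$. The Hessian of $G$ is $\operatorname{diag}(H,H)+o(1)$, and $w=\partial_\mu G/\partial_\sigma G$.

In a hop, $b$ and $w$ have opposite signs, $|w|\ge|b|/\lambda$, and $|b|\le\lambda\omega=o(1)$. The mean changes by $\sigma b/(1+a)$ and the scale by $-(1+o(1))\sigma a/2$. Taylor's theorem gives

$$\Delta=v\Big[\frac{2|w||b|}{1+a}+\frac{b^2}{\xi^2}-b^2+o(b^2)\Big]\ge\frac\chi2\,vb^2. \tag{17}$$

Since $b^{2p}\le(\lambda c_0)^{2p}v$, estimates (16) and (17) imply

$$ET\ge1+\Delta-Kb^{2p+2}\ge1.$$

So the hop is accepted.

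**Hops continue forever.** While $|w|>1$, step 1 keeps $\sigma$ fixed and gains at least $2v^2\ge c\sigma^4$. Hence $|w|\le1$ after finitely many steps.

Consider a step with $|w|\le1$, $\delta=o(1)$ and $0\le a=O(|\delta|)$. The Hessian estimate gives

$$\partial_\mu G(\theta')=\partial_\mu G(\theta)+(H+o(1))\sigma\delta,\qquad \partial_\sigma G(\theta')=\partial_\sigma G(\theta)\big(1+o(|\delta|)+O(a)\big).$$

Dividing, and using $\partial_\sigma G\sim H\sigma$, we obtain

$$w'=w+(1+o(1))\delta+O(|w|a).$$

If $w=0$, step 2 therefore produces $0<|w'|\le1$. For a hop, $a=O(b^2)$, so $w'=w+(1+o(1))b$. There are two cases:

- If $0<|w|\le\omega$, then $|w'|=(\lambda-1+o(1))|w|$. Since $\lambda>2$, we have $|w|\le|w'|\le\lambda\omega\le1$.
- If $\omega<|w|\le1$, then $\omega/3\le|w'|\le|w|$.

In both cases $0<|w'|\le1$. Thus every step after the first hop is also a hop.

**The rate.** During the hops $\sigma_t$ decreases, and $\omega_t\asymp\sigma_t^{1/p}$. The two cases give $|w_t|\ge c\sigma_t^{1/p}$ by induction, and hence $|b_t|\ge c\sigma_t^{1/p}$. Since $|w_t|\le1$, (5) gives $G_t\asymp v_t\asymp\sigma_t^2$. Now (17) yields $\Delta_t\ge cG_t^{1+1/p}$, and summing (15) proves $G_t=O(t^{-p})$. ∎
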